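# A Near-Tight Sample–Query Tradeoff for Quantum Closeness Testing with Sublinear Classical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether two unknown distributions $p,q$ on $[n]$ are equal or $\epsilon$-far in $l^1$-distance, for $\epsilon\le1/10$. The distribution $p$ is given by a purified quantum oracle and its inverse, but $q$ is seen only through $m\le n$ classical samples. We show that $O(\sqrt n/\epsilon^2)$ samples, the statistical minimum, suffice together with $\tilde O(\sqrt n/\epsilon)$ queries. More samples save at most polylogarithmic factors until $m$ is within a polylogarithmic factor of $M=n^{2/3}/\epsilon^{4/3}$. From a constant multiple of $M$ up to $n$, the query complexity is $\tilde\Theta(M/m^{1/3})$. For constant $\epsilon$, the query exponent therefore jumps from $1/2$ to $4/9$ as $m$ passes $n^{2/3}$.

## 1 Introduction

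A property tester has to tell objects that have a property from objects that are far from it, while inspecting very little of its input. For distributions, the central example is the two-sample problem: are $p$ and $q$ the same? Li and Luo [18] gave a short quantum circuit that solves it in $l^1$-distance with $O(\sqrt n/\epsilon)$ queries.

Their circuit runs the samplers of *both* distributions forwards and backwards. Often only one of the two comes from a program. When a simulator is checked against observations, the simulator can be run coherently, but the observations are classical data. This article asks how much quantum advantage remains in that situation, and how it depends on the amount of data.

### 1.1 Query-access models and problem statements

**Definition 1 (Sampling).** A sample from $q$ is an independent random label, equal to $x\in[n]$ with probability $q_x$.

**Definition 2 (Purified quantum query-access [14, 18]).** An oracle for $p$ is a unitary with
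$$U_p|0\rangle_A|0\rangle_B=\sum_{x=1}^n\sqrt{p_x}\,|\phi_x\rangle_A|x\rangle_B,$$
where the $|\phi_x\rangle$ are unknown orthonormal states. A query is one use of $U_p$ or $U_p^\dagger$, possibly controlled.

**Definition 3 (Closeness testing with one oracle).** An $(m,T)$-tester takes at most $m$ samples from $q$ and makes at most $T$ queries to $U_p$. With probability at least $2/3$, it outputs CLOSE if $p=q$ and FAR if $\|p-q\|_1\ge\epsilon$. The least possible $T$ is denoted by $T^*(n,m,\epsilon)$.

For a small constant $c$, no tester exists when $m<c\sqrt n/\epsilon^2$, since that many samples are needed even if $p$ is known [24].

### 1.2 Contributions

Throughout, $n$ is sufficiently large, $0<\epsilon\le1/10$, and $C$ is a sufficiently large absolute constant. A tilde hides powers of $\log n$. We put
$$M=n^{2/3}/\epsilon^{4/3}.$$
When $M\le n$, this is the order of the classical sample complexity of closeness testing [10].

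The first result replaces one of the two oracles of [18] by the smallest possible number of samples, at a polylogarithmic cost in queries.

**Theorem 4.** If $C\sqrt n/\epsilon^2\le m\le n$, then Algorithm 1 is an $(m,T)$-tester with $T=\tilde O(\sqrt n/\epsilon)$.

With more data, polynomially fewer queries are enough.

**Theorem 5.** If $CM\le m\le n$, then Algorithm 2 is an $(m,T)$-tester with $T=\tilde O(M/m^{1/3})$.

One inequality shows that both algorithms are nearly optimal.

**Theorem 6.** If $\sqrt n\le m\le n$ and $T\ge1$, then every $(m,T)$-tester satisfies
$$T^2+\sqrt m\,\min\{T^{3/2},\,m\}=\tilde\Omega(n/\epsilon^2).$$

**Corollary 7.** For $C\sqrt n/\epsilon^2\le m\le n$,
$$T^*(n,m,\epsilon)=\begin{cases}\tilde\Theta(\sqrt n/\epsilon)&\text{if } m\le M/\log^Cn,\\[2pt] \tilde\Theta\big(n^{2/3}/(m^{1/3}\epsilon^{4/3})\big)&\text{if } m\ge CM.\end{cases}$$

*Proof.* The upper bounds are Theorems 4 and 5. For the lower bounds, note that $n/\epsilon^2=M^{3/2}$. In the first case $m^{3/2}$ is too small to meet the bound of Theorem 6, so $T^2$ must meet it. In the second case Theorem 6 gives $T=\tilde\Omega(\min\{M^{3/4},M/m^{1/3}\})$, and the second term is the smaller one. ∎

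Thus the complexity falls from about $M^{3/4}$ to about $M^{2/3}$ while $m$ changes by only a polylogarithmic factor. The classical tradeoff has no such jump (Table 1). We do not determine the complexity inside that window, and we do not treat $m>n$.

**Table 1.** Uses of $p$ needed for $l^1$-closeness testing, given $m$ samples from $q$.

| Access to $p$ | $C\sqrt n/\epsilon^2\le m\le \min\{n,M/\log^Cn\}$ | $CM\le m\le n$ |
|---|---|---|
| Classical sampling [5, 13] | $\Theta\big(n^2/(m^2\epsilon^4)\big)$ | $\Theta\big(n/(\sqrt m\,\epsilon^2)\big)$ |
| Purified queries (this work) | $\tilde\Theta(\sqrt n/\epsilon)$ | $\tilde\Theta\big(n^{2/3}/(m^{1/3}\epsilon^{4/3})\big)$ |

### 1.3 Techniques

If $p$ were known, a $\chi^2$-test would work with $O(\sqrt n/\epsilon^2)$ samples. This test depends on $p$ only through one sum $\sum_xc_x/p_x$, which is needed to precision $\epsilon^2$. Amplitude estimation pays a factor $1/\epsilon^2$ for this precision, and we pay only $1/\epsilon$.

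The saving comes from a variant of the prepare-and-copy circuit in Lemma 1 of [18]. It rotates one register for each label $x$ by the angle $t_x\sqrt{p_x}$, all at once, with about $\|t\|_2$ queries. The costs of different labels therefore add in squares, while the phases computed from them add linearly. Algorithm 2 applies the same addition of phases to $\|p\|_2^2$.

For the lower bound, we first bound the distinguishability of two priors on the probabilities that share their low moments *and* have a density ratio close to 1. We then move the difference between $p$ and $q$ from the lightest labels to labels of probability about $1/m$, one scale at a time. Each move is invisible to far fewer than $\sqrt n/\epsilon$ queries. At the last scale, the difference is lost in statistical noise if $m$ is well below $M$. This causes the jump.

### 1.4 Related works on distribution testing

Quantum closeness testing with two oracles was developed in [7, 22, 14, 18, 21]. The case of a fully known $q$ was studied in [7, 9]. For that case, Canonne, Kothari and O'Donnell [8] obtained $O(n^{1/3}/\epsilon^{4/3})$ queries. At $m=n$, Theorem 5 reaches this bound up to logarithms with $q$ unknown. The classical problem with unequal sample sizes was solved by Bhattacharya and Valiant [5] and Diakonikolas and Kane [13]. Mixed classical and quantum queries to a single function were studied in [16]. We know of no earlier work on Definition 3.

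Sample-to-query lifting [11] gives lower bounds that are square roots of classical ones. Near $m=n^{2/3}$ and for constant $\epsilon$, this would be only $n^{1/3}$. Quantum lower bounds from classical moment matching appear in [17].

Several of our ingredients come from earlier work. The test statistics are those of [1, 10], and flattening is from [13]. Adding signal-processed phases in parallel was used for amplitude estimation by Oshio, Wada and Yamamoto [23]. Costs that add in squares occur in variable-time search [2] and multivariate mean estimation [12]. Hiding light labels behind heavy ones is a classical device [25]. The level counters in our lower bound follow the compressed-oracle analysis of multi-collisions [26, 19], and the linear cutoff follows [4]. Belovs [3] gives a related framework for non-uniform input distributions.

## 2 Preliminaries

Let $L=\lceil\log_2n\rceil$. We use three known quantum tools.

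**Theorem 8 (Amplitude estimation [6]).** Let $f:[n]\to[0,1]$ be known. With success probability $0.99$, one can estimate $\mathbb E_pf$ to error $\delta$ with $O(1/\delta)$ queries, and distinguish $\mathbb E_pf\le\kappa/2$ from $\mathbb E_pf>\kappa$ with $O(1/\sqrt\kappa)$ queries.

**Theorem 9 (Quantum signal processing [20, 15]).**

1. If $H$ is Hermitian and $H/\alpha$ is a block of a unitary $G$, then $e^{iH}$ can be implemented to error $\delta$ with $O(\alpha+\log(1/\delta))$ controlled uses of $G^{\pm1}$.
2. For real $\lambda$, there is a circuit made of $O(|\lambda|+\log(1/\delta))$ controlled uses of an arbitrary unitary $G$ and its inverse, and of fixed gates on $O(1)$ control qubits, with the following property. If $G|v\rangle=e^{i\vartheta}|v\rangle$, it maps $|v\rangle|0\rangle$ to within $\delta$ of $e^{i\lambda\cos\vartheta}|v\rangle|0\rangle$.

**Theorem 10 (Phase oracle for a small mean [12]).** Let $f:[n]\to[0,1]$ be specified by the basis state of a control register. Let $\kappa\le1/4$ and $|\lambda|,1/\kappa\le\mathrm{poly}(n)$. With $\tilde O(|\lambda|\sqrt\kappa+1/\sqrt\kappa)$ queries, one can multiply every control state having $\mathbb E_pf\le\kappa$ by $e^{i\lambda\mathbb E_pf}$, up to error $n^{-10}$.

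This is linear amplitude amplification by the factor $1/(2\sqrt\kappa)$, followed by amplitude-to-phase conversion [12, Proposition 2.10 and Lemma 2.11].

To *flatten* with $s\le n$ samples from $q$, split each label $x$ into $1+a_x$ equally likely sublabels, where $a_x$ is its count in the sample. Applied to both distributions, this preserves $\|p-q\|_1$ and leaves at most $2n$ labels. A sample or query for a new distribution costs one for the old distribution.

**Lemma 11 (Flattening [13]).** With probability $0.99-o(1)$, the flattened $q$ satisfies $\|q\|_\infty\le16L/s$ and $\|q\|_2^2\le100/s$.

*Proof.* By the Chernoff bound, with probability $1-o(1)$ every $x$ with $sq_x\ge16L$ has $a_x\ge sq_x/2$. Also $\mathbb E[q_x^2/(1+a_x)]\le q_x/s$. Sum over $x$ and apply Markov's inequality. ∎

After flattening, both algorithms draw a $\mathrm{Poi}(s)$ number of fresh samples, so the counts $N_x\sim\mathrm{Poi}(sq_x)$ are independent. They abort if this number exceeds $2s$ or some $N_x>L^2$. This has probability $o(1)$ when $\|q\|_\infty\le16L/s$. At most $3s$ samples are used in all. The Poisson moments give, for $Z_x=((N_x-sp_x)^2-N_x)/s^2$,
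$$\mathbb EZ_x=(q_x-p_x)^2,\qquad \operatorname{Var}Z_x=\frac{2q_x^2}{s^2}+\frac{4q_x(q_x-p_x)^2}{s}.\tag{1}$$

## 3 Quantum Algorithms

The hypotheses of Theorems 4 and 5 each imply $\epsilon\ge n^{-1/4}$, which we assume in this section.

### 3.1 Adding phases in parallel

**Lemma 12.** Let $R_1,\dots,R_K$, with $K\le2n$, be Hermitian unitaries on separate registers, called *lanes*. Suppose $y_j=\langle0|R_j|0\rangle\in[-\frac12,\frac12]$. For real $\lambda,\varphi$, there is an experiment that outputs 1 with probability
$$\sin^2\Big(\frac{\lambda\sum_jy_j-\varphi}{2}\Big)+o(1).$$
It uses the $R_j$ in $O(|\lambda|+L)$ *layers*, each of which applies a controlled $R_j$ in every lane. Given the value of one global control qubit, the lanes stay in a product state. Before each layer, lane $j$ and its own control qubits are in a state
$$|0\rangle|v\rangle+R_j|0\rangle|v'\rangle,\qquad\|v\|+\|v'\|\le2.\tag{2}$$

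*Proof.* The unitary $(2|0\rangle\langle0|-I)R_j$ rotates the plane spanned by $|0\rangle$ and $R_j|0\rangle$ by an angle whose cosine is $y_j$. Theorem 9(2), with $\delta=n^{-3}$, therefore multiplies $|0\rangle$ by $e^{i\lambda y_j}$. Run this circuit in all lanes, controlled on a global qubit in the state $(|0\rangle+e^{-i\varphi}|1\rangle)/\sqrt2$. Then measure that qubit in the Hadamard basis.

Between layers, each lane stays in its plane. The Gram matrix of $|0\rangle,R_j|0\rangle$ is at least $I/2$, so $\|v\|^2+\|v'\|^2\le2$. ∎

Both algorithms end by deciding whether a number $\Delta$ satisfies $|\Delta|\le1/10$ or $1\le\Delta\le n^2$. They have an experiment for each $\omega\in\{1,\frac12,\dots,2^{-2L}\}$. Call it *accurate* if it outputs 1 with probability $\sin^2(\omega\Delta/2)+o(1)$.

**Scan.** Run each experiment $L$ times. Output FAR if one of them returns 1 in more than a tenth of its runs, and output CLOSE otherwise.

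Scan is correct with probability $1-o(1)$, provided that all experiments with $|\omega\Delta|\le2$ are accurate. Indeed, if $|\Delta|\le1/10$, every experiment returns 1 with probability below $0.01$. If $\Delta\ge1$, some $\omega$ has $\omega\Delta\in[1,2]$, and its experiment returns 1 with probability above $0.2$.

### 3.2 The tester for few samples

> **Algorithm 1.** Closeness tester for $m\ge C\sqrt n/\epsilon^2$.
>
> **Input:** $U_p$, samples from $q$, and $\epsilon$. **Output:** CLOSE or FAR. **Queries:** $\tilde O(\sqrt n/\epsilon)$.
>
> 1. Set $s=\lfloor C\sqrt n/(3\epsilon^2)\rfloor$, $\eta=\epsilon^2/8$, $\beta=\epsilon^2/L^4$, $u=\lceil5\sqrt n\rceil$ and $\tau_*=2Lu$.
> 2. Flatten with $s$ samples. Then replace each distribution by its equal mixture with the uniform distribution on the new labels.
> 3. Draw the counts $N_x$ and put $Y_0=2\sum_xN_x/s-1$.
> 4. Run Scan. For $\omega$, use Lemma 12 with one lane $R_x$ per label, as defined below, and with
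> $$b_x=\omega\beta N_x(N_x-1),\qquad\lambda=\frac{2\tau_*^2}{\beta s^2\eta},\qquad\varphi=\frac{\omega Y_0}{\eta}.$$

After step 2, we have $p_x\ge1/(4n)$ for all $x$, and $\|p-q\|_1\ge\epsilon/2$ in the far case.

The key lemma acts on all labels at once. A *slot* is a copy of the registers $AB$ with an additional *empty* state $|\bot\rangle$. Give each label $x$ a slot. Write $|e_x\rangle=|\phi_x\rangle|x\rangle$, and let $X_x=|e_x\rangle\langle\bot|+|\bot\rangle\langle e_x|$ act on that slot.

**Lemma 13.** Let $t$ be a real vector with $\|t\|_2\le\alpha$, possibly specified by the basis state of other registers. Then $\bigotimes_x\exp(it_x\sqrt{p_x}X_x)$ can be implemented to error $\delta$ with $O(\alpha+\log(1/\delta))$ queries.

*Proof.* Take an empty work slot and an index register in the state $|0\rangle$. With one query, prepare $\sum_x\sqrt{p_x}|e_x\rangle$ in the work slot, and copy the label to the index register. Controlled on the index $x$, swap the work slot with the slot of $x$. Finally, on the index register, undo the preparation of a unit vector that has amplitude $t_x/\alpha$ at each $x$ and its remaining weight at a dummy index.

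The block in which the work slot is empty and the index is $0$ equals
$$\frac1\alpha\sum_xt_x\sqrt{p_x}\,\big(|e_x\rangle\langle\bot|\big)_{\text{slot }x}.$$
An equal linear combination of this circuit and its inverse has the block $H/(2\alpha)$, where $H=\sum_xt_x\sqrt{p_x}X_x$. The terms of $H$ commute, so Theorem 9(1) finishes the proof. ∎

**The lanes.** Lane $x$ has $J=2L$ slots. The unitary $W_x$ performs the following steps coherently.

- Make the lane *active* with probability $b_x$.
- Let $\tau\le\tau_*$ be a sum of $L$ independent uniform integers from $(u,2u]$. Toss a coin that shows 1 with probability $(\tau/\tau_*)^2$.
- In *round* $j=0,\dots,J-1$, apply $\exp(it_x\sqrt{p_x}X_x)$ to slot $j$. Here $t_x=2^{j-J}\tau$ if the lane is active and all earlier slots are empty, and $t_x=0$ otherwise.

The lane *accepts* if it is active, all its slots are empty and the coin shows 1. Let $F_x$ flip an extra qubit unless the lane accepts, and put $R_x=W_x^\dagger F_xW_x$. Then $y_x=\langle0|R_x|0\rangle$ is the acceptance probability, and $y_x\le b_x\le1/2$. To control $R_x$, we control only $F_x$.

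**Lemma 14.** We have $y_x=(1+O(1/n))\,b_x/(2\tau_*^2p_x)$. In every round of $W_x|0\rangle$, we have $\mathbb E\,t_x^2\le2b_x/p_x$.

*Proof.* Fix $\tau$ in an active lane, and let $a=2^{-J}\tau\sqrt{p_x}\le1/n$. The first $j$ slots are left empty with probability
$$\prod_{k<j}\cos^2(2^ka)=\frac{\sin^2(2^ja)}{4^j\sin^2a}=(1+O(n^{-2}))\frac{\sin^2(2^ja)}{(2^{j-J}\tau)^2p_x}.$$
This proves the second claim. Taking $j=J$ gives
$$y_x=(1+O(n^{-2}))\,\frac{b_x\,\mathbb E\sin^2(\tau\sqrt{p_x})}{\tau_*^2p_x}.$$
Since $p_x\ge1/(4n)$, summing a geometric series gives $|\mathbb Ee^{2i\tau\sqrt{p_x}}|\le(u\sin\sqrt{p_x})^{-L}\le2^{-L}$. Hence $\mathbb E\sin^2(\tau\sqrt{p_x})=\frac12+O(1/n)$. ∎

*Proof of Theorem 4.* Define
$$Y=\sum_x\frac{N_x(N_x-1)}{s^2p_x},\qquad\Delta=\frac{Y-Y_0}{\eta}=\frac1\eta\sum_x\frac{Z_x}{p_x}.$$
By (1), $\eta\Delta$ has mean $D=\sum_x(q_x-p_x)^2/p_x$. This is $0$ if $p=q$, and it is at least $\|p-q\|_1^2\ge2\eta$ in the far case. From $p_x\ge1/(4n)$ we get $\sum_xq_x^2/p_x^2\le4n+8nD$ and $q_x/p_x\le1+2\sqrt{nD}$. Therefore
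$$\operatorname{Var}(\eta\Delta)\le\frac{8n+16nD}{s^2}+\frac{4D+8\sqrt nD^{3/2}}{s}=O\Big(\frac{\eta^2+D^2}{C}\Big).$$
By Chebyshev's inequality, with probability $0.99$ we have $|\Delta|\le1/10$ in the close case and $\Delta\ge1$ in the far case. The bound $N_x\le L^2$ gives $\Delta\le n^2$.

Fix the data and an $\omega$ with $|\omega\Delta|\le2$. We show that its experiment is accurate. Since $Y_0\le3$, we have $\omega Y\le4$. Lemma 14 then gives
$$\lambda\sum_xy_x-\varphi=\omega\Delta+O\big(1/(n\eta)\big)=\omega\Delta+o(1).$$
So the experiment is accurate if all rounds are implemented exactly.

We implement each round, across all lanes, by Lemma 13. To choose $\alpha$, we bound $\|t\|_2$ in the exact circuit. On $W_x|0\rangle$, the operator $F_x$ differs from the unconditional flip by a vector of norm $O(\sqrt{y_x})$. Make this replacement in (2), and again in the current layer. It follows that at every moment of a layer, the state of lane $x$ is a sum of two vectors:

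- a partial run of $W_x$ on $|0\rangle$, tensored with a vector of norm at most 2 on the extra and control qubits;
- a vector of norm $O(\sqrt{y_x})$.

In every round, forwards or backwards, Lemma 14 thus gives
$$\mathbb E\,t_x^2=O(b_x/p_x+\tau_*^2y_x)=O(b_x/p_x).$$
Summing over $x$ gives $\mathbb E\|t\|_2^2=O(\omega\beta s^2Y)=O(n/\epsilon^2)$.

Given the global control qubit, the values $t_x^2\in[0,\tau_*^2]$ are independent. By the Chernoff bound, $\|t\|_2\le\alpha$ except with probability $n^{-10}$, for some $\alpha=O(\sqrt n/\epsilon+\tau_*\sqrt L)$. Use Lemma 13 with this $\alpha$ and $\delta=n^{-5}$, and apply the identity when $\|t\|_2>\alpha$. Each round then has error $O(n^{-5})$ on the exact state. These errors add up to $o(1)$, so the experiment is accurate. The total failure probability is below $1/3$.

**Complexity.** Since $\lambda=O(L^6)$, Scan runs $O(L^2)$ experiments of $O(L^6)$ layers each. A layer has $2J$ rounds, and a round costs $O(\alpha+L)$ queries. The total is $\tilde O(\sqrt n/\epsilon)$. ∎

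### 3.3 The tester for many samples

We now use the $l^2$-statistic $\sum_xZ_x$. Its expensive part is $\|p\|_2^2$, which we replace by a clipped version.

> **Algorithm 2.** Closeness tester for $m\ge CM$.
>
> **Input:** $U_p$, samples from $q$, and $\epsilon$. **Output:** CLOSE or FAR. **Queries:** $\tilde O(M/m^{1/3})$.
>
> 1. Set $s=\lfloor m/3\rfloor$, $\eta=\epsilon^2/(16n)$, $K=\lceil L^2M/s^{1/3}\rceil$, $p_*=K\eta$ and $\kappa=KL^6/s$.
> 2. Flatten with $s$ samples, and draw the counts $N_x$.
> 3. Draw $8KL^4$ samples from $p$. Output FAR if a label occurs more than $L^2$ times. Use Theorem 8 to distinguish whether the set of labels drawn has $p$-mass at most $\kappa/2$ or more than $\kappa$. Output FAR in the second case.
> 4. Use Theorem 8 to find $\tilde Y_0$ within $\eta/100$ of
> $$Y_0=\frac2s\sum_xp_xN_x-\frac1{s^2}\sum_xN_x(N_x-1).$$
> 5. Run Scan. For $\omega$, use Lemma 12 with $K$ copies of the lane $R$ defined below, $\lambda=\omega c_h$ and $\varphi=\omega\tilde Y_0/\eta$.

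The constant $c_h$ comes from the following lemma.

**Lemma 15.** There are an absolute constant $c_h$ and a finitely supported random pair $(\xi,\zeta)$, with $|\xi|\le4$, such that $h(g)=c_h\,\mathbb E\cos(\xi g+\zeta)$ satisfies $|h|\le c_h/2$ and
$$\min\{g,1\}\le h(g)\le g+O(g^4)\qquad(0\le g\le n).$$

*Proof.* Let $v$ be uniform on $\{1/n,2/n,\dots,1\}$. For $2\le g\le n$, we have $|\mathbb E\cos2vg|\le1/(n\sin(g/n))\le0.6$. For $g\le2$, we have $\sin vg=\Omega(vg)$. Hence
$$\mathbb E\sin^4vg\ge(\mathbb E\sin^2vg)^2=\Omega(\min\{g^4,1\}).$$
Put $h(g)=(8\sin g-\sin2g)/6+c'\,\mathbb E\sin^4vg$. The first term is bounded and equals $g+O(g^5)$, so a large constant $c'$ gives both inequalities. Expand $h$ into cosines, and pad the combination with $\cos(\pi/2)=0$ to obtain the stated form. ∎

**The lanes.** Let $W$ prepare $U_p|0\rangle|0\rangle$, a coherent sample of $(\xi,\zeta)$, and a qubit $|+\rangle$. Let $F$ act on that qubit as $e^{i\vartheta}|1\rangle\langle0|+e^{-i\vartheta}|0\rangle\langle1|$, where $\vartheta=\xi p_x/p_*+\zeta$ and $x$ is the label in the lane. Then $R=W^\dagger FW$ is a Hermitian unitary, and
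$$\langle0|R|0\rangle=\frac{Y}{c_hp_*},\qquad\text{where }Y=p_*\sum_xp_x\,h(p_x/p_*).$$

*Proof of Theorem 5.* Assume the conclusion of Lemma 11. Since $\eta=M^{-3/2}/16$ and $M\le s\le n$,
$$p_*\ge\frac{L^2}{16M^{1/2}s^{1/3}}\ge\frac{L^2}{16s}\ge\frac1n,\qquad\|q\|_\infty=o(p_*),\qquad p_*\le\kappa=o(1).$$
Put $\Delta=(Y-\tilde Y_0)/\eta$, which is at most $n^2$. With exact layers, the phase in Lemma 12 is $\omega\Delta$.

*The statistic.* Let
$$D=Y-\mathbb EY_0=\sum_x\big(p_*p_xh(p_x/p_*)-2p_xq_x+q_x^2\big).$$
Since $Y_0=\|p\|_2^2-\sum_xZ_x$, equation (1) gives
$$\operatorname{Var}Y_0\le200/s^3+64L\|p-q\|_2^2/s^2.$$
The first term is $O(\eta^2/C^3)$.

If $p=q$, Lemma 15 gives $0\le D=O(\|q\|_\infty^4/p_*^3)=O(M^{3/2}/(L^2s^3))=o(\eta)$. So $|\Delta|\le1/10$ with probability $0.98$.

In the far case, let $w$ be the $p$-mass of the labels with $p_x>p_*$. Let $D_1$ be the sum of $(p_x-q_x)^2$ over the other labels. Lemma 15 gives $D\ge D_1+p_*w/2$. Since $\epsilon\le\sqrt{2nD_1}+w$, it follows that $D\ge2\eta$. Also $\|p-q\|_2^2\le D+4D^2/p_*^2$. As $L/s^2=o(\eta)$ and $L/(sp_*)^2=o(1)$, the second term of the variance is $o(D^2)$. So $\Delta\ge1$ with probability $0.98$.

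*The check in step 3.* Call a list of labels *tame* if no label occurs more than $L^2$ times and its set of labels has $p$-mass at most $\kappa$. Sublists of tame lists are tame. Call $p$ *regular* if $8K$ independent samples form a tame list with probability at least $1-L^{-3}$.

If $p=q$, then $8KL^4\|p\|_\infty=o(\kappa)$. So $p$ is regular and passes step 3 with probability $0.99-o(1)$. If $p$ is not regular, then with probability $1-o(1)$ one of the $L^4$ blocks of $8K$ samples is not tame. Step 3 then outputs FAR with probability at least $0.99$. We may therefore assume that $p$ is regular.

*The layers.* Applying $W$ or $W^\dagger$ in all lanes costs $K$ queries. Up to gates that need no queries, the controlled operators $F$ together multiply a basis state by
$$\exp\Big(\frac i{p_*}\sum_{j=1}^K\xi'_j\,p_{x_j}\Big).$$
Here $x_j$ is the label in lane $j$, and $\xi'_j\in[-4,4]$ is determined by the basis state.

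If $(x_j)$ is tame, the sum equals $4L^2(\mathbb E_pf_+-\mathbb E_pf_-)$ for known $[0,1]$-valued functions $f_\pm$ with means at most $\kappa$. Theorem 10 implements this phase with
$$\tilde O(\sqrt\kappa/p_*)=\tilde O\big(M^{3/2}/\sqrt{Ks}\big)=\tilde O(K)$$
queries.

It remains to bound the weight of lists that are not tame. Since $F$ does not change the label, (2) shows that in the exact circuit the labels $x_j$ are independent, given the global control qubit, and that each has distribution at most $4p$ pointwise. By rejection sampling, such a list can be drawn as a sublist of $8K$ independent samples from $p$, except with probability $e^{-\Omega(K)}$. So it fails to be tame with probability $O(L^{-3})$. Each of the $O(L)$ layers then has error $O(L^{-3/2})$, and every experiment is accurate. The total failure probability is below $1/3$.

**Complexity.** Steps 3 and 5 use $\tilde O(K)$ queries. Step 4 uses $O(L^2/(s\eta))=O(K)$ queries. ∎

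## 4 Lower Bound

We first fix the oracles. Given masses $P_x\ge0$, let $z_x=\sqrt{P_x}e^{i\varphi_x}$ with independent uniform phases $\varphi_x$. Give register $A$ the basis $|0\rangle,\dots,|n\rangle$, and abbreviate $|x\rangle_A|x\rangle_B$ to $|x\rangle$. Put
$$H=\sum_{x=1}^n\big(z_x|x\rangle\langle0|+\bar z_x|0\rangle\langle x|\big),\qquad U=\Phi(H).$$
Here $\Phi$ is a fixed smooth function of modulus 1 that equals $-1$ on $[-2,-1]$ and equals $1$ outside $[-3,-\frac12]$.

If $1\le\sum_xP_x\le4$, then $U$ is the reflection that exchanges $|0\rangle$ and $\sum_xz_x|x\rangle/\|z\|_2$. It is then an oracle for $P/\|P\|_1$. For other masses, $U$ is still a unitary on which an algorithm can be run.

For any bounded operator $\Gamma$, we have $\|[e^{itH},\Gamma]\|\le|t|\,\|[H,\Gamma]\|$. The Fourier transform of $\Phi-1$ decays rapidly, so
$$\|[U^{\pm1},\Gamma]\|=O(\|[H,\Gamma]\|).\tag{3}$$

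### 4.1 One scale

**Lemma 16.** Let $S\subseteq[n]$ with $|S|\le J_0$, and fix the masses outside $S$. Under hypothesis $b\in\{0,1\}$, let the masses $P_x$ for $x\in S$ be independent, with laws $\nu_x^b$ on $[0,B]$. Suppose that $\nu_x^0$ and $\nu_x^1$ have the same first $r\ge1$ moments. Suppose also that either $\theta\ge1$, or $|d\nu_x^1/d\nu_x^0-1|\le\theta$ for all $x\in S$.

Then for every $\tau>0$, the acceptance probabilities of a $T$-query algorithm under the two hypotheses differ by
$$O\Big(\frac{Tr}{\tau}+T\theta\,(B\tau)^{1-2^{-r}}(BJ_0)^{2^{-r-1}}\Big).$$

*Proof.* Fix the phases outside $S$. For $x\in S$, let $\mathcal H_x$ be the $L^2$-space of the average of the two laws of $z_x$. Let $w_x^b\in\mathcal H_x$ be the square root of the density of law $b$.

Let $z_x$ act on $\mathcal H_x$ by multiplication, and run the algorithm with an additional register in the state $w^b=\bigotimes_xw_x^b$. This reproduces its acceptance probability under hypothesis $b$. We shall build a contraction $\Gamma$ on this register that maps $w^0$ to $w^1$ and almost commutes with $H$.

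*Matching low degrees.* Let $\mathcal P_j\subseteq\mathcal H_x$ consist of the functions $w_x^0f$, where $f$ is a polynomial of degree at most $j$ in $z_x,\bar z_x$. We have $\mathbb E\,z_x^k\bar z_x^{k'}=\delta_{kk'}\mathbb EP_x^k$. So the moment condition makes $w_x^0f\mapsto w_x^1f$ an isometry on $\mathcal P_r$. We claim that it extends to a unitary $V_x$ with $\|V_x-I\|\le4\theta$.

For $\theta\ge1/2$, any unitary extension works. Otherwise $|w_x^1-w_x^0|\le\theta w_x^0$, so the isometry moves unit vectors by at most $\theta$. Let $\mathcal P'$ be its image. Work in the finite-dimensional space $\mathcal P_r+\mathcal P'$, and take $V_x=I$ on its orthogonal complement. A unit vector orthogonal to $\mathcal P_r$ has a component of norm at most $\theta$ in $\mathcal P'$. Hence the orthogonal projection from $\mathcal P_r^\perp$ to $\mathcal P'^\perp$ has singular values in $[\sqrt{1-\theta^2},1]$. Its unitary polar factor moves unit vectors by at most $\theta+\theta^2$. Using this factor on $\mathcal P_r^\perp$ proves the claim.

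Let $\delta_x=V_x^\dagger z_xV_x-z_x$. Then $\|\delta_x\|\le8\theta\sqrt B$. On $\mathcal P_{r-1}$, the operator $V_x$ commutes with both $z_x$ and $\bar z_x$. So $\delta_x$ and $\delta_x^\dagger$ both vanish on $\mathcal P_{r-1}$.

*Counting high degrees.* Split $\mathcal H_x$ into *levels*. For $0\le j<r$, level $j$ is $\mathcal P_j\ominus\mathcal P_{j-1}$, where $\mathcal P_{-1}=0$. Level $r$ is $\mathcal P_{r-1}^\perp$. Both $z_x$ and its adjoint map $\mathcal P_j$ into $\mathcal P_{j+1}$, so $z_x$ changes the level by at most one.

Let $\mathsf N_j$ count the labels of $S$ that are at level $j$ or higher. These operators commute, and $\mathsf N_0=|S|\le J_0$. Define
$$J_j=\tau\sqrt{BJ_{j-1}},\qquad\chi=\prod_{j=1}^r\max\Big\{0,1-\frac{\mathsf N_j}{J_j}\Big\},\qquad V=\bigotimes_xV_x,\qquad\Gamma=V\chi.$$
Then $\|\Gamma\|\le1$, $\Gamma w^0=w^1$, and
$$[H,\Gamma]=V[H,\chi]+V(V^\dagger HV-H)\chi.$$
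To bound the two terms, we use the identity
$$\Big\|\sum_x\big(D_x\otimes|x\rangle\langle0|\pm D_x^\dagger\otimes|0\rangle\langle x|\big)\Big\|=\Big\|\sum_xD_x^\dagger D_x\Big\|^{1/2}.\tag{4}$$

For the first term, the level-preserving part of $z_x$ commutes with $\chi$. The rest is a sum of $2r$ parts, each moving in one direction between levels $j-1$ and $j$. Such a part changes only $\mathsf N_j$, and it acts only when $x$ is at level $j-1$ or higher. Its commutator with $\chi$ is the part itself times a function of the counters. That function does not depend on $x$, is at most $1/J_j$ in absolute value, and vanishes unless $\mathsf N_{j-1}\le J_{j-1}$. By (4), each part contributes at most $\sqrt{BJ_{j-1}}/J_j=1/\tau$. Hence $\|[H,\chi]\|\le2r/\tau$.

For the second term, $V^\dagger HV-H$ has the form in (4) with $D_x=\delta_x$. Each $\delta_x$ acts inside level $r$, so this operator commutes with $\mathsf N_r$. The range of $\chi$ lies in the subspace $\mathsf N_r\le J_r$, where its norm is at most $8\theta\sqrt{BJ_r}$. Solving the recursion for $J_r$ gives
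$$\|[H,\Gamma]\|\le\varrho:=2r/\tau+8\theta\,(B\tau)^{1-2^{-r}}(BJ_0)^{2^{-r-1}}.$$

Finally, $\Gamma$ commutes with every operation of the algorithm other than the queries. By (3), the final states satisfy $\|\Psi^1-\Gamma\Psi^0\|=O(T\varrho)$. For the projector $\Pi$ onto either output, this gives $\|\Pi\Psi^1\|\le\|\Pi\Psi^0\|+O(T\varrho)$. The lemma follows. ∎

### 4.2 Proof of Theorem 6

We need one elementary fact. There is a constant $c_0\ge1$ such that, for $r\ge1$ and any reals $a_0,\dots,a_r$, some polynomial $\psi$ satisfies
$$\int_{1/2}^1t^j\psi(t)\,dt=a_j\quad(0\le j\le r),\qquad\max_{[1/2,1]}|\psi|\le c_0^r\max_j|a_j|.\tag{5}$$
To see this, let $a$ be the linear functional $t^j\mapsto a_j$, and take $\psi=\sum_{j\le r}a(e_j)e_j$. Here the $e_j$ are the orthonormal Legendre polynomials on $[\frac12,1]$, whose coefficients are at most $2^{O(j+1)}$ in absolute value.

**The hard instances.** Set
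$$\gamma=10\epsilon,\qquad r=\lceil\log_2L\rceil,\qquad\rho=4c_0^rr^2L,\qquad B_\ell=2^\ell\rho/n.$$
Note that $\rho$ is polylogarithmic in $n$. Let $\Lambda$ be the largest $\ell\ge1$ with $B_\ell\le1/m$, or $0$ if there is none. Then
$$\Lambda\le L,\qquad\frac1{2m}<B_\Lambda\le\frac\rho m.\tag{6}$$
Put $I_0=[1/n,4/n]$, and $I_\ell=(B_{\ell-1},B_\ell]$ for $\ell\ge1$. Fix a smooth probability density $g$ supported in $[2,3]$.

Each label $x$ independently receives a mass $Q_x$ as follows.

- With probability $1/4$, the label is *marked* and $nQ_x$ has density $g$.
- With probability $1/4$, $Q_x$ is uniform on $I_0$.
- For each $1\le\ell\le\Lambda$, with probability $1/(n\Lambda B_\ell)$, $Q_x$ is uniform on $I_\ell$.
- Otherwise $Q_x=0$.

In the *close* instance, $P=Q$. In the *far* instance, marked labels have $P_x=Q_x\pm\gamma/n$ with independent uniform signs, and the others have $P_x=Q_x$. Let $p$ and $q$ be the normalizations of $P$ and $Q$. Draw counts $N_x\sim\mathrm{Poi}(mQ_x)$. The tester receives the oracle $U$ and the first $m$ entries of a random ordering of this multiset.

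The sum $\|Q\|_1$ has variance $O(1/m)$ and mean $2$, or mean $5/4$ if $\Lambda=0$. So with probability $1-o(1)$, the oracle is valid, there are at least $m$ samples, and the far instance has
$$\|p-q\|_1\ge\frac{\|P-Q\|_1-\big|\|P\|_1-\|Q\|_1\big|}{\|Q\|_1}\ge\Big(\frac18-o(1)\Big)\gamma\ge\epsilon.$$
The tester must therefore distinguish the two instances with advantage $1/3-o(1)$. Since $mQ_x\le4$, we also have $\max_xN_x\le L$ with probability $1-o(1)$.

**The hybrids.** The view of the tester depends only on the independent pairs $(P_x,N_x)$. Write $k_N(t)=e^{-mt}(mt)^N/N!$. In the close instance, let $\mu_N$ be the law of $P_x$ on the event $N_x=N$, without normalization. It is the law of $Q_x$ multiplied by $k_N$.

In the far instance, the corresponding measure is $\mu_N+\sigma_{N,0}$. The signed measure $\sigma_{N,0}$ is supported on $I_0$ and has density
$$\tfrac12G_N(t+\gamma/n)+\tfrac12G_N(t-\gamma/n)-G_N(t),\qquad G_N(t)=\tfrac n4\,g(nt)\,k_N(t).$$
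Its moments of order 0 and 1 vanish. Put $c_N=(3m/n)^N/N!$, so that $\int G_N\le c_N$. Taylor's theorem gives
$$\Big|\int t^j\,d\sigma_{N,0}\Big|\le c_N\,j^2(\gamma/n)^2(4/n)^{j-2}\qquad(j\ge2).$$

For $1\le\ell\le\Lambda$, rescale (5) by $B_\ell$. This yields a signed measure $\sigma_{N,\ell}$ on $I_\ell$ whose moments of order $0,\dots,r$ equal those of $\sigma_{N,0}$. Its density is at most $c_0^rr^2\gamma^2c_N/(n^2B_\ell^3)$ in absolute value.

On $I_\ell$ we have $3/n\le t\le1/m$, so $k_N(t)\ge c_N/e$. The density of $\mu_N$ there is thus at least $2c_N/(en\Lambda B_\ell^2)$. By the choice of $\rho$,
$$|\sigma_{N,\ell}|\le\gamma^22^{-\ell}\mu_N\qquad(1\le\ell\le\Lambda).\tag{7}$$
In particular, for each $0\le\ell\le\Lambda$, the measures $\mu_N+\sigma_{N,\ell}$ define a probability law for $(P_x,N_x)$. Call the product of these laws over all labels *hybrid $\ell$*. Hybrid 0 is the far instance, and the counts have the same law in every hybrid.

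We also need a version of (7) for $\ell=0$. Suppose that $N\le L$ and $\gamma\le1/L$. Since $m\le n$, we have $|G_N''|=O(n^3L^2)\,k_N$. Between two points of $I_0$ at distance at most $\gamma/n$, the function $k_N$ changes by a factor of at most $e^2$. The density of $\mu_N$ on $I_0$ is at least $nk_N/12$. Hence $|\sigma_{N,0}|\le c_1L^2\gamma^2\mu_N$ for a constant $c_1\ge1$.

Put $\theta_\ell=c_1L^2\gamma^22^{-\ell}$. If $\gamma>1/L$, then $\theta_0>1$. So for every $\gamma$ and every $0\le\ell\le\Lambda$,
$$\theta_\ell\ge\tfrac14\qquad\text{or}\qquad|\sigma_{N,\ell}|\le\theta_\ell\,\mu_N\ \text{ for all }N\le L.\tag{8}$$
From now on, fix counts with $\max_xN_x\le L$, and average over them at the end.

**Moving between scales.** Compare hybrids $\ell$ and $\ell+1$. Condition on the set $S=\{x:P_x\in I_\ell\cup I_{\ell+1}\}$ and on the masses outside $S$. These have the same law in both hybrids, because every $\sigma_{N,\ell}$ has total mass zero.

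The masses in $S$ remain independent, and their first $r$ moments agree in the two hybrids. By (8), Lemma 16 applies with
$$\theta=4\theta_\ell,\qquad B=B_{\ell+1},\qquad J_0=n,\qquad\tau=L^2T.$$
Since $2^r\ge L$ and $J_0/(B\tau^2)\le n^2$, we have $(B\tau)^{1-2^{-r}}(BJ_0)^{2^{-r-1}}\le2B\tau$. The advantage in this step is therefore
$$O\big(r/L^2+\theta_\ell B_{\ell+1}L^2T^2\big)=O(r/L^2)+\tilde O(\epsilon^2T^2/n).$$
The product $\theta_\ell B_{\ell+1}$ does not depend on $\ell$. Summing over the at most $L$ steps gives $o(1)+\tilde O(\epsilon^2T^2/n)$.

**The last scale.** Compare hybrid $\Lambda$ with the close instance. Condition on $S=\{x:P_x\in I_\Lambda\}$ and on the masses outside $S$. With probability $1-o(1)$ over the counts and masses, $|S|\le J_0:=\rho/B_\Lambda$. This is trivial for $\Lambda=0$, and follows from Markov's inequality otherwise. By (6), $\theta_\Lambda=\tilde O(\epsilon^2m/n)$. We bound the advantage in two ways.

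First, the moments of order 0 and 1 of $\sigma_{N,\Lambda}$ vanish. So Lemma 16 applies with one matching moment, $\theta=4\theta_\Lambda$, $B=B_\Lambda$ and $\tau=L^2T$. It gives the bound
$$o(1)+\tilde O\big(\theta_\Lambda T^{3/2}\sqrt{B_\Lambda}\big)=o(1)+\tilde O\big(\epsilon^2\sqrt m\,T^{3/2}/n\big).$$

Second, by (8) and the subadditivity of the squared Hellinger distance, the two conditional laws of the masses have total variation distance
$$O\big(\theta_\Lambda\sqrt{J_0}\big)=\tilde O(\epsilon^2m^{3/2}/n).$$
This is trivial when $\theta_\Lambda\ge1/4$. It bounds the advantage for any number of queries.

Adding up all the steps gives
$$\frac13-o(1)\le\tilde O\Big(\frac{\epsilon^2}n\Big)\cdot\Big(T^2+\sqrt m\,\min\{T^{3/2},m\}\Big),$$
which proves Theorem 6. ∎

## 5 Conclusion and open problems

We have studied $l^1$-closeness testing with one purified oracle and $m$ classical samples, for $\epsilon\le1/10$ and $C\sqrt n/\epsilon^2\le m\le n$. Below a polylogarithmic window at $M=n^{2/3}/\epsilon^{4/3}$, the query complexity is $\tilde\Theta(\sqrt n/\epsilon)$. Above that window, it is $\tilde\Theta(M/m^{1/3})$. The lower bound uses the fact that $q$ is available only through samples, so it does not address the two-oracle lower bound asked for in [18].

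The following questions are left open here.

- What happens inside the window? Lemma 16 with $r=2,3,\dots$ suggests intermediate costs $M^{5/7},M^{11/15},\dots$, whose exponents are those of $k$-distinctness [3]. We have not proved that they occur.
- What is the tradeoff when both distributions have oracles but the two query budgets differ?
- How many gates and qubits are need to attain these query bounds? Both testers use polynomially many lanes, whereas the circuit of [18] is very small.
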